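# THE COMPLEXITY OF MODEL-AGNOSTIC INVARIANT CAUSAL PREDICTION UNDER OVERLAP AND LOW-DEGREE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Invariant causal prediction controls false discoveries by examining all $2^d$ subsets of $d$ features, and the underlying search is NP-hard. We show that overlap between environments can remove the exponential dependence on $d$. Suppose that the log density ratios of the invariant features are degree-$r$ polynomials bounded by $B$ on $[-1,1]^d$, and that the features satisfy a Poincaré inequality. We assume no response model, no sparsity and no faithfulness. A gradient-guided search then controls false inclusions in finite samples. Given accurate classifiers on small subsets, it also selects every feature whose omission leaves at least $\epsilon$ nats of conditional dependence between response and environment. For fixed degree, Poincaré constant, level and number of environments, it takes time $\exp\{\tilde O(B^2/\epsilon)\}\,d^r\log d$, plus a number of classifier fits that does not depend on $d$. Under the randomized exponential time hypothesis, the exponent $B^2/\epsilon$ is optimal up to logarithms. With only a bounded $\chi^2$ divergence in place of a bounded ratio, the problem is NP-hard at constant $\epsilon$. For statistical-query methods, the factor $d^r$ is necessary on every two-environment instance padded with noise features. The main tool is a junta theorem for bounded polynomials of dependent variables.

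## 1 INTRODUCTION

A pretrained model can supply thousands of concept scores, of which only some have a stable relationship with a given response. Invariant causal prediction (ICP) reports the features common to all subsets that pass a test of invariance across environments (Peters et al., 2016). With high probability, each reported feature belongs to the true invariant set.

The MAICP test of Anonymous (2027) carries this guarantee to learned representations. It leaves the response mechanism unspecified and instead relies on overlapping environments and an estimable density ratio. It still enumerates subsets. Its authors regard this as the price of inference, citing the NP-hardness theorem of Gu et al. (2025). They note that screening can destroy the guarantee, and they ask whether differentiable learning can preserve it. We therefore ask: *how much computation does Type I error control require when the response mechanism is arbitrary?*

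Overlap is usually treated as a statistical condition, but it also has computational force. If a log density ratio has low degree and is bounded, then a few coordinates carry almost all of it. Those coordinates form a nearly invariant subset of the true invariant set, however complicated the response is. To control false inclusions, it suffices to accept that subset or one of its subsets. The gradients of an environment classifier lead to one.

### 1.1 Our Contributions

Our results assume that the log density ratios on the invariant set are close to polynomials of degree $r$ bounded by $B$ on the cube. Except where stated, they also assume a Poincaré inequality for the features. The resolution $\epsilon$ is measured in conditional mutual information.

**A small core inside the invariant set.** The invariant set contains a subset of size $O(B^2/\epsilon)$ that is invariant up to $\epsilon/8$ (Corollary 3.3). The constant depends only on $r$, the Poincaré constant and the number of environments.

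**Valid selection with a dimension-free number of fits.** Algorithm 1 controls false inclusions with $O(\log d)$ observations and $O(d^r\log d)$ time, for fixed values of the other parameters (Theorem 3.4). It recovers the separated features when auxiliary classifiers are accurate. For binary features and a finite response, histograms suffice. For log-linear ratios, the time is polynomial under arbitrary dependence among the features (Proposition 3.6).

**Lower bounds for both factors.** The exponential factor in $B^2/\epsilon$ is necessary up to logarithms under the randomized exponential time hypothesis (Theorem 4.1). The factor $d^r$ is necessary for statistical-query methods on every two-environment instance with a constant fraction of appended noise features (Theorem 4.2).

### 1.2 Related Work

**Computation in invariant prediction.** Gu et al. (2025) prove NP-hardness for linear invariance, with inapproximability at accuracies that shrink polynomially in $d$. They also give an efficient estimator under additional low-dimensional structure. Causal Dantzig (Rothenhäusler et al., 2019) and NegDRO (Wang et al., 2024) are efficient for linear systems with additive interventions. Godon et al. (2023) treat conjunctions, and Nguyen & Sabuncu (2024) use a depth-limited search. Martinet et al. (2022) and Zhang et al. (2026) retain error control, through nonconvex and mixed-integer optimization respectively. Regression screening is justified under faithfulness (Bühlmann, 2020). Zhou et al. (2026) give a conditional computational gap for invariant subspace recovery. We know of no earlier polynomial-time guarantee for ICP that covers arbitrary response mechanisms and invariant sets of arbitrary size.

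**Model-agnostic tests.** Some restriction on the null is unavoidable (Shah & Peters, 2020). As in MAICP, we place it on the density ratio. Our statistic is a version of the invariant environment prediction test of Heinze-Deml et al. (2018). D'Amour et al. (2021) showed that strict overlap severely limits how much high-dimensional covariates can differ between groups.

**Juntas.** Under the uniform law on the Boolean cube, a bounded low-degree polynomial is close to a function of few coordinates, called a junta (Dinur et al., 2007). Eskenazis & Ivanisvili (2022) used the related Bohnenblust–Hille inequality for learning. Koehler et al. (2023), Chen et al. (2026) and Chandrasekaran et al. (2026) develop influence inequalities and low-degree approximation for dependent measures. Our junta theorem needs only a Poincaré inequality for polynomials. It combines the mixed-norm argument of Littlewood (1930) with the iteration of functional inequalities along derivatives, as in Adamczak & Wolff (2015). Limiting a search by counting large coefficients goes back to Goldreich & Levin (1989).

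## 2 PRELIMINARIES

There are $K\ge2$ environments with laws $P^1,\dots,P^K$. Let $E$ be uniform on $\{1,\dots,K\}$, and let $(X,Y)\sim P^e$ given $E=e$. Probabilities and expectations refer to this pooled law.

**Assumption 2.1.** The features lie in $[-1,1]^d$ with $d\ge2$, and $Y$ takes values in a standard Borel space. We observe independent training and evaluation samples, each of $n$ i.i.d. copies of $(X,Y,E)$.

Such samples can be simulated from $2n$ observations per environment. A set $S$ is *invariant* if $P^e(Y\mid X_S)$ does not depend on $e$. Equivalently,
$$I(S):=H(E\mid X_S)-H(E\mid X_S,Y)=0,$$
where $H$ is conditional entropy in nats. Given a family $\mathcal A$ of accepted sets, ICP reports
$$\widehat S=\bigcap_{A\in\mathcal A}A,\qquad \widehat S=\varnothing\ \text{ if }\mathcal A=\varnothing. \tag{1}$$

A probabilistic classifier $h$ of the environment has risk $R(h)=\mathbb E[-\log h_E]$. For an $\mathbb R^K$-valued function $g$, we write $R(g)$ for the risk of $\pi^g=\operatorname{softmax}(g)$. The symbols $\widehat{\mathbb E}$ and $\widehat R$ denote averages over the evaluation sample.

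Fix $r\ge1$. Let $\mathcal M$ index the monomials $x^m$ of degree $|m|\le r$. Coordinates declared binary take values $\pm1$ and have exponent at most one. Let $\mathcal P$ be the span of these monomials, and $\mathcal P_S$ the subspace involving only $x_S$. We write $\|f\|_1$ for the sum of the absolute coefficients of $f$, and $\|f\|_\infty$ for its maximum modulus on $[-1,1]^d$.

## 3 GRADIENT-GUIDED INVARIANT CAUSAL PREDICTION

### 3.1 Population-Level Structure

Fix $B\ge1$, $\kappa\ge1$ and $\epsilon\in(0,1]$. The first condition concerns a set $S$, and we assume that the target $S^*$ satisfies it.

**(C1)** *Overlap and low-degree shift.* There is $g\in\mathcal P_S^K$ with $\max_e\|g_e\|_\infty\le B$ and
$$R(g)\le H(E\mid X_S,Y)+\epsilon/32.$$
We say that (C1) holds *exactly* if the term $\epsilon/32$ can be dropped.

**(C2)** *Weak dependence.* For every $f\in\mathcal P$, $\operatorname{Var}f(X)\le\kappa\,\mathbb E\|\nabla f(X)\|_2^2$.

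**Remark 3.1 (Discussion of Conditions).** Suppose that $S$ is invariant and that each log density ratio $\log\{p^e(x_S)/p^1(x_S)\}$ is a polynomial in $\mathcal P_S$ bounded by $B$. Then (C1) holds exactly. When the features have full support, this bound is ordinary strict overlap. The slack in (C1) allows both the polynomial model and invariance itself to be approximate. Nothing is required of the density ratios of other subsets.

For $r=1$, (C2) says that the covariance matrix has largest eigenvalue at most $\kappa$. For every $r$, it holds for independent binary features with $\kappa=1$, and for continuous laws with Poincaré constant $\kappa$. Multiplying the density by a function with values in $[a,b]$ multiplies $\kappa$ by at most $b/a$.

We use the constants
$$L=2^{r^2},\qquad M=(4r^2)^r,\qquad \Lambda=(r!)^2\kappa^r,$$
$$k=\left\lceil\frac{16K^2\Lambda M^2B^2}{\epsilon}\right\rceil,\qquad N=KLMB(k+1)^r.$$
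None of them depends on $d$.

**Theorem 3.2.** *Assume (C2). Let $f\in\mathcal P_S$ with $\|f\|_\infty\le B$, and let $\eta>0$. There are $J\subseteq S$ and $\tilde f\in\mathcal P_J$ such that*
$$|J|\le\Lambda M^2B^2/\eta,\qquad \mathbb E(f-\tilde f)^2\le\eta,\qquad \|\tilde f\|_1\le LMB(|J|+1)^r.$$

**Corollary 3.3.** *Assume (C2), and let $S$ satisfy (C1). There are $J\subseteq S$ with $|J|\le k$ and $g^J\in\mathcal P_J^K$ with $\sum_e\|g^J_e\|_1\le N$ such that*
$$R(g^J)\le H(E\mid X_S,Y)+\epsilon/8.$$
*In particular, $I(J)\le\epsilon/8$.*

We call $J$ a *core* of $S$. It need not be exactly invariant, so the test must have a tolerance. Enumerating possible cores would cost about $d^k$ fits. The search below avoids this.

### 3.2 Sample-Level Search

For each set $A$ with $|A|\le k$, a *witness* $\hat h_A$ is any classifier of $E$ from $(X_A,Y)$, fitted on the training sample, whose predicted probabilities are at least $\epsilon/(32K)$. Witnesses are computed only when needed. Let $C_{\rm fit}$ bound the cost of fitting and evaluating one. Define
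$$\tau_s=\frac{\epsilon}{8N}(2L)^{s-r}\quad(0\le s\le r),\qquad \lambda=\frac{\tau_0^2}{8\log K}.$$

**Algorithm 1: Gradient-guided ICP**

Start by visiting $A=\varnothing$. Visit each set at most once, as follows.

1. Let $\theta$ be the coefficient vector of $g_\theta\in\mathcal P_A^K$. Run gradient descent on $\widehat R(g_\theta)+\lambda\|\theta\|_2^2/2$, from zero and with step $1/((k+1)^r+1)$, until the gradient has norm at most $\lambda$. Call the result $\hat g_A$.
2. If $\widehat R(\hat g_A)-\widehat R(\hat h_A)\le\epsilon/2$, accept $A$ and skip the remaining steps.
3. Compute the gradient with respect to every coefficient, including those outside $A$:
$$G_{e,m}=\widehat{\mathbb E}\big[(\pi_e^{\hat g_A}(X)-\mathbb 1\{E=e\})X^m\big],\qquad m\in\mathcal M.$$
4. Call $(e,m)$ *heavy* if $|G_{e,m}|\ge\tau_{|m|}$. Call a heavy pair *minimal* if $(e,m')$ is not heavy for any proper divisor $x^{m'}$ of $x^m$.
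5. For each minimal heavy pair, visit $A\cup\operatorname{supp}(m)$ if it has at most $k$ elements.

Return the intersection (1).

The key point concerns a rejected subset of the core. Rejection means that $Y$ helps to predict $E$. By invariance, the core can do nearly as well without $Y$. Some monomial on the core must therefore have a large gradient.

Validity holds for arbitrary witnesses. Power for a feature $j$ requires one more condition.

**(C3)** *Separation.* For every $A$ with $j\notin A$ and $|A|\le k$,
$$R(\hat h_A)\le H(E\mid X_A)-3\epsilon/4.$$

This holds if $I(A)\ge\epsilon$ and the witness has excess risk at most $\epsilon/4$. Misspecified witnesses are allowed. For two environments, a MAICP contrast of size $c$ implies $I(A)\ge c^2/(8\Gamma^2)$, provided that the score is bounded by one and the density ratio by $\Gamma$ (Lemma A.3).

**Theorem 3.4.** *For each $r$ there is a constant $C_r$ with the following property. Put $\Xi=K\kappa B/\epsilon$. Suppose that Assumption 2.1 and (C2) hold, that $S^*$ satisfies (C1), and that $n\ge\Xi^{C_r}\log(d/\alpha)$ for some $\alpha\in(0,1)$. Conditionally on the witnesses, with probability at least $1-\alpha$:*

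1. *$\widehat S$ is contained in every set satisfying (C1), and in particular in $S^*$.*
2. *$\widehat S$ contains every feature satisfying (C3).*
3. *Algorithm 1 visits at most $\exp(C_rk\log\Xi)$ sets, and uses at most $\exp(C_rk\log\Xi)(nd^r+C_{\rm fit})$ operations.*

Thus $\widehat S=S^*$ if every feature of $S^*$ satisfies (C3). Operations are counted in real arithmetic, with exponentials and logarithms at unit cost.

**Corollary 3.5.** *In Theorem 3.4, let the features be binary and let $Y$ take finitely many values in $\mathcal Y$. Use smoothed histograms as witnesses, and take $n=\lceil2^k|\mathcal Y|\,\Xi^{C_r}\log(d/\alpha)\rceil$, with $C_r$ large enough. With probability at least $1-2\alpha$,*
$$\{j: I(A)\ge\epsilon\text{ whenever }j\notin A\text{ and }|A|\le k\}\ \subseteq\ \widehat S\ \subseteq\ S^*,$$
*and the running time is $\exp\{O_r(k\log\Xi)\}\,|\mathcal Y|\,d^r\log(d/\alpha)$.*

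### 3.3 Extension to Arbitrarily Dependent Features

Concept scores from a common encoder can be strongly correlated. For log-linear ratios, such correlation affects only the running time.

**Proposition 3.6.** *Let $r=1$, drop (C2), and run Algorithm 1 with $\kappa=1$. Parts 1 and 2 of Theorem 3.4 still hold. At most $(d+1)^k$ sets are visited, where $k=O(K^2B^2/\epsilon)$.*

## 4 LOWER BOUNDS

**Dependence on overlap and separation.** Consider laws with two environments, binary features and a finite response that satisfy (C2) with $r=1$ and $\kappa=4$. Suppose that some set satisfies (C1) exactly with bound $B$. A randomized procedure with sample access *solves* the problem with parameters $(B,\epsilon)$ if, at every such law and with probability at least $2/3$, its output:

- is contained in every set that satisfies (C1) exactly with bound $B$; and
- contains every $j$ such that all sets omitting $j$ have $I\ge\epsilon$.

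Write $t=B^2/\epsilon$. Algorithm 1 with histogram witnesses solves the problem in time $\exp\{O(t\log 2t)\}\,|\mathcal Y|\,d\log d$. The randomized exponential time hypothesis (rETH) asserts that 3SAT has no bounded-error algorithm whose running time is subexponential in the number of variables.

**Theorem 4.1.** *There are absolute constants $a,\epsilon_0,C>0$ such that the following hold.*

1. *Under rETH, no procedure solves the problem in time $\exp\{t/\log^a(2t)\}\operatorname{poly}(d,|\mathcal Y|)$. This is true when $B=1$ is fixed, and also when $\epsilon=\epsilon_0$ is fixed.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no procedure solves the problem for $\epsilon=\epsilon_0$ and all $B$ in time $\operatorname{poly}(d,|\mathcal Y|)$. This remains true under the restriction $\chi^2(P^1\|P^2)\le C$.*

**Dependence on dimension.** A statistical query specifies a function of $(X,Y,E)$ with values in $[-1,1]$ and receives its mean to within a tolerance $\tau$ (Kearns, 1998). A coordinate of a clipped, approximate population gradient is one such query. A valid procedure must be valid for all admissible answers.

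**Theorem 4.2.** *Let $K=2$. Take any law that satisfies (C2) and has a set satisfying (C1) exactly. Append $d'\ge r$ independent uniform signs to its features, and call the resulting law $Q$.*

*Suppose that a procedure makes at most $q$ statistical queries of tolerance $\tau$. Suppose also that $\mathbb P(\widehat S\subseteq S)\ge1-\alpha$ whenever $S$ satisfies (C1) exactly with bound $2B$ and (C2) holds with constant $4e^{6B}\kappa$. Then at $Q$, even when its queries are answered exactly,*
$$\mathbb P(\widehat S\text{ contains an original feature})\le\alpha+\frac{q}{\tau^2\binom{d'}{r}}.$$

The conclusion holds even if a single feature obviously drives the response. A valid procedure must still exclude a hidden interaction among the noise features. Algorithm 1 pays a cost of the same order in step 3, where it forms $O(d^r)$ averages. Taking $r=\lfloor d'/2\rfloor$ shows that overlap without a degree bound is not enough for these methods.

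## 5 DISCUSSION AND LIMITATIONS

Under (C1) and (C2), the guarantee of ICP does not require enumeration. The cost is governed by the size and degree of the shift and by the desired resolution. The response mechanism enters only through the witnesses. This gives a qualified positive answer to the question of Anonymous (2027): gradient-based fitting can preserve Type I error control, although our procedure is a tree of convex fits and not a single training run.

The constants are very large, so Algorithm 1 establishes tractability and is not yet a practical method. Upper bounds on $B$, $r$ and $\kappa$ must be supplied. The bound $B$ must hold on the whole cube, which is stronger than overlap when the features occupy only part of it. We do not know whether (C2) can be removed for $r\ge2$. Theorem 4.1 uses a response with many classes, and Theorem 4.2 covers only statistical-query methods. As always in ICP, a causal reading of $S^*$ needs structural assumptions.

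## APPENDIX

## A TECHNICAL PROOFS

### A.1 Proof of Theorem 3.2 and Corollary 3.3

For $f\in\mathcal P$, put $c_m(f)=\mathbb E[\partial^mf(X)]/m!$. Write $m'<m$ when $x^{m'}$ properly divides $x^m$. The Appell polynomials of $X$ are defined recursively by
$$\Phi_m(x)=x^m-\sum_{m'<m}\binom m{m'}\,\mathbb E[X^{m-m'}]\,\Phi_{m'}(x).$$
Thus $\Phi_m$ is $x^m$ plus a combination of its proper divisors. It involves only the coordinates in $\operatorname{supp}(m)$, even when the features are dependent.

**Lemma A.1.** *We have $\|\Phi_m\|_1\le L$ and $f=\sum_mc_m(f)\Phi_m$. Under (C2),*
$$\mathbb E\Big(\sum_mc_m\Phi_m\Big)^2\le\Lambda\sum_mc_m^2\quad\text{for all real coefficients }c_m.$$

*Proof.* The coefficient of $\Phi_{m'}$ in the sum above is $c_{m'}(x^m)$. Induction gives $c_{m'}(\Phi_m)=\mathbb 1\{m'=m\}$, which proves the expansion.

The binomial coefficients in the recursion sum to $2^{|m|}-1$. If $a_s$ is the largest value of $\|\Phi_m\|_1$ over $|m|\le s$, then $a_0=1$ and $a_s\le2^sa_{s-1}$. Hence $a_r\le L$.

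Condition (C2) reads $\mathbb Ef^2\le(\mathbb Ef)^2+\kappa\sum_i\mathbb E(\partial_if)^2$. Applying it repeatedly to the derivatives gives
$$\mathbb Ef^2\le\sum_{s=0}^r\kappa^s\sum_{i_1,\dots,i_s}(\mathbb E\,\partial_{i_1}\cdots\partial_{i_s}f)^2=\sum_m\kappa^{|m|}\,|m|!\,m!\,c_m(f)^2.$$
Each weight is at most $\Lambda$. ∎

**Lemma A.2.** *Let $\|f\|_\infty\le B$, and put $w_i=\big(\sum_{m:m_i\ge1}c_m(f)^2\big)^{1/2}$. Then $\sum_iw_i\le MB$.*

*Proof.* Take $x,z\in[-1,1]^d$. Markov's inequality for polynomials, on the segments from $x$ to $z$ and from $x$ to $-z$, gives $|\langle\nabla f(x),\pm z-x\rangle|\le2r^2B$. Subtracting yields $|\langle\nabla f(x),z\rangle|\le2r^2B$.

This directional derivative is again a polynomial in $x$. Iterating, the $s$-th derivative satisfies
$$|D^sf(x)[z_1,\dots,z_s]|\le(2r^2)^sB\qquad\text{for all }z_1,\dots,z_s\in[-1,1]^d.$$
Maximize over $z_1$, and then average over independent uniform sign vectors $z_2,\dots,z_s$. Khintchine's inequality states that $\mathbb E|\langle a,z\rangle|\ge\|a\|_2/\sqrt2$. Applying it $s-1$ times, with Jensen's inequality for the Euclidean norm, gives
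$$\sum_i\Big(\sum_{i_2,\dots,i_s}(\partial_i\partial_{i_2}\cdots\partial_{i_s}f(x))^2\Big)^{1/2}\le2^{(s-1)/2}(2r^2)^sB.$$
Every derivative $\partial^mf$ with $|m|=s$ and $m_i\ge1$ occurs in the $i$-th inner sum. Summing over $s\le r$, we obtain
$$\sum_i\Big(\sum_{m:m_i\ge1}\big(\partial^mf(x)/m!\big)^2\Big)^{1/2}\le MB.$$
Put $x=X$, take expectations and use Jensen's inequality again. ∎

*Proof of Theorem 3.2.* Let $J=\{i:w_i\ge\eta/(\Lambda MB)\}$. Then $J\subseteq S$, and Lemma A.2 bounds $|J|$. Put $\tilde f=\sum_{\operatorname{supp}(m)\subseteq J}c_m(f)\Phi_m$. By Lemmas A.1 and A.2,
$$\mathbb E(f-\tilde f)^2\le\Lambda\sum_{i\notin J}w_i^2\le\Lambda\cdot\frac{\eta}{\Lambda MB}\cdot MB=\eta.$$
The sum defining $\tilde f$ has at most $(|J|+1)^r$ terms, and $|c_m(f)|\le MB$ for each. This bounds $\|\tilde f\|_1$. ∎

*Proof of Corollary 3.3.* Apply Theorem 3.2 to each $g_e$ with $\eta=\epsilon/(16K)$. Let $J$ be the union of the resulting sets and $g^J$ the vector of approximants. The bounds on $|J|$ and on the coefficients follow, and $\mathbb E\|g^J-g\|_2^2\le\epsilon/16$.

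Let $\pi^*$ be the conditional law of $E$ given $(X_S,Y)$, and write $H^*=H(E\mid X_S,Y)$. By Pinsker's inequality and (C1),
$$\mathbb E\|\pi^g-\pi^*\|_2^2\le2(R(g)-H^*)\le\epsilon/16.$$
The Hessian of log-sum-exp is at most the identity. Therefore
$$R(g^J)\le R(g)+\mathbb E\langle\pi^g-\pi^*,g^J-g\rangle+\tfrac12\mathbb E\|g^J-g\|_2^2\le H^*+\frac\epsilon{32}+\frac\epsilon{16}+\frac\epsilon{32}.$$
Finally, $H(E\mid X_J)\le R(g^J)$ and $H(E\mid X_J,Y)\ge H^*$. Hence $I(J)\le\epsilon/8$. ∎

### A.2 Proof of Theorem 3.4

**The fits.** Put $D=(k+1)^r$. The objective in step 1 is nonnegative and $(D+1)$-smooth, and equals $\log K$ at zero. Each iteration before stopping lowers it by at least $\lambda^2/(2D+2)$. The number of iterations is thus at most $(2D+2)\lambda^{-2}\log K$.

The output $\hat\theta$ satisfies $\|\hat\theta\|_2\le\rho:=\sqrt{2\lambda^{-1}\log K}=4\tau_0^{-1}\log K$. Let $G_A$ be the part of $G$ indexed by monomials supported in $A$. The stopping rule gives $\|G_A+\lambda\hat\theta\|_2\le\lambda$. Consequently,
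$$\|G_A\|_2\le\lambda+\tau_0/2<\tau_0,\qquad\langle G_A,\hat\theta\rangle\le\lambda\|\hat\theta\|_2-\lambda\|\hat\theta\|_2^2\le\epsilon/8. \tag{2}$$
In particular, no monomial supported in $A$ is heavy. This includes the constant monomial.

**A good event.** Condition on the witnesses. Consider the event on which both of the following hold.

(a) For every $A$ with $|A|\le k$, we have $|\widehat R-R|\le\epsilon/16$ at $\hat h_A$ and at every $g_\theta\in\mathcal P_A^K$ with $\|\theta\|_2\le\rho$.

(b) For all $m,m'\in\mathcal M$, we have $|(\widehat{\mathbb E}-\mathbb E)\Phi_m\Phi_{m'}|\le\tau_0^2/2$.

Witness losses lie in $[0,\log(32K/\epsilon)]$. The loss of $g_\theta$ lies in $[0,\log K+2\rho\sqrt D]$ and is $\sqrt{2D}$-Lipschitz in $\theta$. For (a), it therefore suffices to have deviations at most $\epsilon/32$ on a net of radius $\epsilon/(128\sqrt D)$. Each of the at most $(d+1)^k$ sets has such a net with at most $(384\rho\sqrt D/\epsilon)^{KD}$ points. In (b), there are at most $(d+1)^{2r}$ functions, each bounded by $L^2$.

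The quantities $k,D,L,\rho$ and $1/\tau_0$ are all at most $\Xi^{O_r(1)}$. By Hoeffding's inequality and a union bound, the event has probability at least $1-\alpha$ when $C_r$ is large enough. We work on this event.

**Part 1.** Let $S$ satisfy (C1). Take $J$ and $g^J$ from Corollary 3.3, and write $\theta^J$ for the coefficients of $g^J$. Since $N\le\rho$, (a) applies to $g^J$.

Among the visited subsets of $J$, let $A$ be maximal. Suppose that $A$ is rejected. The witness is a function of $(X_S,Y)$, so $R(\hat h_A)\ge H^*=H(E\mid X_S,Y)$. Hence
$$\widehat R(\hat g_A)>\widehat R(\hat h_A)+\frac\epsilon2\ge H^*+\frac{7\epsilon}{16},\qquad\widehat R(g^J)\le H^*+\frac{3\epsilon}{16}.$$
Convexity of $\widehat R$ in the coefficients and (2) give
$$\frac\epsilon4<\widehat R(\hat g_A)-\widehat R(g^J)\le\langle G,\hat\theta-\theta^J\rangle\le\frac\epsilon8+N\max_{e,\ \operatorname{supp}(m)\subseteq J}|G_{e,m}|.$$
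Some pair $(e,m)$ supported in $J$ therefore has $|G_{e,m}|>\tau_r$, and is heavy. It has a minimal heavy divisor $(e,m')$, possibly itself, which is also supported in $J$.

By (2), $m'$ is not supported in $A$. The algorithm thus visits $A\cup\operatorname{supp}(m')$, a strictly larger subset of $J$. This contradicts maximality. So $A$ is accepted, and $\widehat S\subseteq A\subseteq S$.

**Part 2.** Let $j$ satisfy (C3), and let $A$ be a visited set omitting $j$. Since $R(\hat g_A)\ge H(E\mid X_A)$, (a) gives
$$\widehat R(\hat g_A)-\widehat R(\hat h_A)\ge3\epsilon/4-\epsilon/8>\epsilon/2.$$
Thus every accepted set contains $j$. By Part 1, at least one set is accepted.

**Part 3.** Fix a rejected set $A$ and an environment $e$. Put $u=\pi_e^{\hat g_A}(X)-\mathbb 1\{E=e\}$, so that $|u|\le1$. If $(e,m)$ is minimal heavy, then $s=|m|\ge1$ and each proper divisor has gradient of modulus below $\tau_{s-1}$. Lemma A.1 gives
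$$|\widehat{\mathbb E}\,u\Phi_m|\ge\tau_s-L\tau_{s-1}=\tau_s/2\ge\tau_0.$$
Suppose that there are $\nu$ such monomials. Let $\Phi$ be the sum of their Appell polynomials, each multiplied by the sign of $\widehat{\mathbb E}\,u\Phi_m$. By Cauchy–Schwarz, (b) and Lemma A.1,
$$\nu^2\tau_0^2\le\widehat{\mathbb E}\Phi^2\le\Lambda\nu+\nu^2\tau_0^2/2.$$
So $\nu\le2\Lambda/\tau_0^2$, and each set has at most $2K\Lambda/\tau_0^2$ children. Children are strictly larger than their parent, so the search has depth at most $k$. At most $(1+2K\Lambda/\tau_0^2)^k$ sets are visited. Each costs at most $\Xi^{O_r(1)}nd^r+C_{\rm fit}$ operations. ∎

### A.3 Proof of Corollary 3.5 and Proposition 3.6

*Proof of Corollary 3.5.* Let $\beta=\epsilon/32$. Let $\hat h_A$ mix the training-sample conditional law of $E$ given $(X_A,Y)$ with the uniform law, giving the latter weight $\beta$. Use the uniform law on empty cells. Let $h_A^*$ be the same mixture formed from the true conditional law. Mixing raises the loss by at most $-\log(1-\beta)\le2\beta$, and both classifiers have losses in $[0,\log(K/\beta)]$.

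The triple $(X_A,Y,E)$ takes at most $2^k|\mathcal Y|K$ values. Apply Hoeffding's inequality to all events on this space and all $A$ with $|A|\le k$. With probability at least $1-\alpha$, every empirical law is within total variation distance $\epsilon/(16\log(K/\beta))$ of the truth. Training and population risks of $\hat h_A$ and $h_A^*$ then differ by at most $\epsilon/16$.

The unmixed histogram minimizes the training risk. Hence
$$R(\hat h_A)\le R(h_A^*)+2\beta+\epsilon/8\le H(E\mid X_A,Y)+\epsilon/4.$$
The features in the statement therefore satisfy (C3), and Theorem 3.4 applies. ∎

*Proof of Proposition 3.6.* Parts 1 and 2 used (C2) only to obtain the approximants in Corollary 3.3. For $r=1$, we have $\|g_e\|_1=\|g_e\|_\infty\le B$, and Maurey's argument supplies them instead (Pisier, 1981).

Draw $s=\lceil16KB^2/\epsilon\rceil$ monomials of $g_e$ independently, with probabilities proportional to their absolute coefficients. Give each the sign of its coefficient, multiply by $\|g_e\|_1$, and average. The expected squared $L^2$ error is at most $B^2/s\le\epsilon/(16K)$, so some draw attains this bound. The $K$ approximants involve at most $Ks\le k$ coordinates and have total coefficient norm at most $KB\le N$. The rest of the proof is unchanged. ∎

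### A.4 Two Lemmas for Two Environments

From now on $E\in\{\pm1\}$. Let $p^\pm$ be the two densities of $X_S$. Let $\mathrm{TV}(x)$ be the total variation distance between the two conditional laws of $Y$ given $X_S=x$.

**Lemma A.3.** *We have*
$$\int\min(p^+,p^-)\,\mathrm{TV}\le\sqrt{2I(S)}.$$
*If the score is bounded by one and $p^+/p^-\le\Gamma$, then the MAICP contrast $\psi$ with reference $+$ satisfies $|\psi|\le2\Gamma\sqrt{2I(S)}$.*

*Proof.* Let $\pi=\mathbb P(E=1\mid X_S)$. Bayes' rule gives
$$\mathbb E\,|\mathbb P(E=1\mid X_S,Y)-\pi|=\mathbb E[2\pi(1-\pi)\mathrm{TV}]=\int\frac{p^+p^-}{p^++p^-}\,\mathrm{TV}.$$
The left side is at most $\sqrt{I(S)/2}$ by Pinsker's and Jensen's inequalities. The fraction is at least $\min(p^+,p^-)/2$. This proves the first claim.

The contrast is half the difference in reference score between the maximizers of the reference score and of the density-weighted source score. These two objectives differ uniformly by at most $2\int p^+\mathrm{TV}$. Hence $|\psi|\le2\int p^+\mathrm{TV}$, and $p^+\le\Gamma\min(p^+,p^-)$. ∎

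**Lemma A.4.** *Let $b(Y)=\mathbb E[E\mid Y]$ satisfy $|b|\le\sigma$, where $0<\sigma<1$. Define*
$$\phi(y,e)=\frac{b(y)/\sigma+\sigma e}{1+b(y)e}\in[-1,1].$$
*If $U\in\{\pm1\}$ has conditional mean $\phi(Y,E)$ given $(Y,E)$, then $U$ is uniform and $\mathbb P(E=e\mid U,Y)=(1+\sigma eU)/2$.*

*Proof.* Given $Y$, the probability of $(U,E)=(u,e)$ is
$$\tfrac14(1+be)(1+u\phi)=\tfrac14(1+ub/\sigma)(1+\sigma ue).$$
Both claims follow, since $\mathbb Eb(Y)=0$. ∎

### A.5 Proof of Theorem 4.1

We use the quasilinear PCP theorem (Dinur, 2007) with the standard bounded-occurrence reduction (Papadimitriou & Yannakakis, 1991). There are constants $a_0,b_0$ and $\gamma\in(0,1)$, and a polynomial-time map from 3SAT instances of size $N_0$ to formulas with $V\le N_0\log^{a_0}N_0$ variables, with the following properties.

- Each clause has between one and three literals, on distinct variables.
- Each variable occurs in between one and $b_0$ clauses.
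- Satisfiable instances remain satisfiable.
- For unsatisfiable instances, every assignment violates at least a fraction $\gamma$ of the clauses.

By sparsification (Impagliazzo et al., 2001), rETH excludes deciding the original instance in time $2^{o(N_0)}$. We may assume $V\ge2^{16}$. Fix $\delta$ with $1/(2V)\le\delta\le2^{-9}/\sqrt V$.

**Construction.** Each variable $v$ has two sign-valued features, $X_v$ and $X_{\bar v}$, one for each literal. Given $E$, the pairs are independent, with
$$\mathbb E[X_v\mid E]=\delta E,\qquad\mathbb E[X_{\bar v}\mid X_v,E]=X_v/2.$$
For a literal $\ell$, put $\tilde X_\ell=X_\ell-\mathbb E[X_\ell\mid X_{\bar\ell},E]$. The subtracted term has modulus at most $1/2+\delta\le3/4$.

The response is $Y=(\mathsf C,W)$. Here $\mathsf C$ is an independent uniform clause, and $W$ is a sign whose conditional mean given the literal features, $E$ and $\mathsf C$ is
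$$\frac14\tanh\Big(V^{-1/2}\sum_vX_{\bar v}\Big)+\frac E{32}\prod_{\ell\in\mathsf C}\tilde X_{\bar\ell}. \tag{3}$$
This has modulus at most $1/2$, so $|\mathbb E[E\mid Y]|\le1/2$. Add a feature $X_0=U$ from Lemma A.4 with $\sigma=1/2$, drawn independently of the other features given $(Y,E)$. Then $\{0\}$ satisfies (C1) exactly, with $g_e=e\operatorname{artanh}(1/2)\,x_0$.

The covariance matrix of the literal features has norm at most $2+2V\delta^2$. Adding $X_0$ increases this by at most one, so (C2) holds with $\kappa=4$. The second term of (3) has mean zero given $(E,\mathsf C)$, so $b(Y)$ can be computed from binomial sums. The law can thus be sampled in polynomial time with total variation error $2^{-V^2}$, which is negligible for the running times considered.

Conditional independence of the pairs gives two facts for any set $S$ of literals.

- If $\ell\notin S$, then $\mathbb E[\tilde X_\ell\mid X_S,E]=0$.
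- If $\ell\in S$, then $\mathbb E[\tilde X_\ell\mid X_S,E]$ has the sign of $X_\ell$ and modulus at least $1/4$.

The conditional mean of the product in (3) is the product of these conditional means.

**Satisfiable formulas.** Let $S$ be the set of true literals of a satisfying assignment. It contains one feature from each pair, so the law of $(X_{\bar v})_v$ given $(X_S,E)$ does not depend on $E$. Each clause has a literal $\ell$ with $\bar\ell\notin S$, so the second term of (3) has conditional mean zero. Thus $S$ is invariant.

The features in $S$ are independent given $E$, with means $\delta E$ or $\delta E/2$. Hence $\mathbb P(E=e\mid X_S)$ is proportional to $\exp(e\sum_{\ell\in S}\theta_\ell X_\ell)$, where $0<\theta_\ell\le\operatorname{artanh}\delta\le2\delta$. So $S$ satisfies (C1) exactly with $B=2V\delta\ge1$. A solving procedure must omit feature $0$ with probability at least $2/3$.

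**Unsatisfiable formulas.** Let $S$ be any set of literals. We show that $I(S)\ge c_0V\delta^2$ for an absolute constant $c_0\in(0,1)$.

Call a variable *uncovered* if neither of its literals lies in $S$, and let $u$ be the number of such variables. Call a clause *exposed* if the negations of all its literals lie in $S$. Choose an assignment that makes a literal in $S$ true for each covered variable. Every violated clause is exposed or contains an uncovered variable. There are at least $V/3$ clauses. Therefore either a fraction at least $\gamma/2$ of the clauses is exposed, or fewer than half are exposed and $u\ge\gamma V/(6b_0)$.

Write
$$\mathbb E[W\mid X_S=x,\mathsf C=c,E=1]-\mathbb E[W\mid X_S=x,\mathsf C=c,E=-1]=\Delta_1(x)+\Delta_2(x,c),$$
according to the two terms of (3). Then $\mathrm{TV}(x)$ is the average of $|\Delta_1+\Delta_2|/2$ over clauses. By the two facts above, $\Delta_2=0$ for unexposed clauses. For exposed clauses, the two environments contribute with the same sign, and $|\Delta_2|\ge2\cdot4^{-3}/32=2^{-10}$.

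To bound $\Delta_1$, condition on $X_S=x$. The environment affects $(X_{\bar v})_v$ only through the means $E\delta/2$ of the uncovered coordinates. Let $F(s)$ be the conditional mean of the hyperbolic tangent in (3) when these means equal $s$. With $\Sigma_v=\sum_{v'\ne v}X_{\bar v'}$,
$$\Delta_1=\frac14\int_{-\delta/2}^{\delta/2}F'(s)\,ds,\qquad F'(s)=\sum_{v\text{ uncovered}}\frac12\,\mathbb E_s\Big[\tanh\frac{\Sigma_v+1}{\sqrt V}-\tanh\frac{\Sigma_v-1}{\sqrt V}\Big].$$
In particular, $0\le\Delta_1\le\delta\sqrt V/4\le2^{-11}$.

Let $Z(x)$ be the sum of $\mathbb E[X_{\bar v}\mid X_S=x]$ over covered variables, and put $\mathcal G=\{x:|Z(x)|\le2\sqrt V\}$. For $x\in\mathcal G$, the sum $\Sigma_v$ has mean of modulus at most $3\sqrt V$ and variance at most $V$. By Chebyshev's inequality, $|\Sigma_v|\le5\sqrt V$ with probability at least $3/4$. Hence
$$\Delta_1(x)\ge\tfrac3{16}\operatorname{sech}^2(6)\,u\delta/\sqrt V\qquad(x\in\mathcal G).$$

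If a fraction at least $\gamma/2$ of the clauses is exposed, those clauses give $\mathrm{TV}(x)\ge2^{-13}\gamma\ge2^{-4}\gamma\delta\sqrt V$. Otherwise the unexposed clauses give $\mathrm{TV}(x)\ge\Delta_1(x)/4$. In either case, $\mathrm{TV}\ge c_1\delta\sqrt V$ on $\mathcal G$, where $c_1>0$ is absolute.

Let $\mu_0$ be the law of $X_S$ when $\delta=0$. Under $\mu_0$, $Z$ is a sum of at most $V$ independent centered terms bounded by one, so $\mu_0(\mathcal G)\ge3/4$. Each of $p^\pm$ is within total variation distance $\frac12\{(1+\delta^2)^V-1\}^{1/2}\le\delta\sqrt V$ of $\mu_0$. It follows that $\int_{\mathcal G}\min(p^+,p^-)\ge1/2$. Lemma A.3 now gives $I(S)\ge c_1^2V\delta^2/8$, as claimed.

With $\epsilon=c_0V\delta^2$, a solving procedure must therefore select feature $0$ with probability at least $2/3$.

**Conclusion.** A solving procedure decides satisfiability. Both $d$ and $|\mathcal Y|$ are $O(V)$, and $t=B^2/\epsilon=4V/c_0$. Part 1 follows with $a=a_0+1$. The choice $\delta=1/(2V)$ gives $B=1$, and the choice $\delta=2^{-9}/\sqrt V$ gives $\epsilon_0=2^{-18}c_0$.

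For Part 2, use the second choice. The likelihood ratio of the literal features has second moment $\{1+4\delta^2/(1-\delta^2)\}^V\le e^{5V\delta^2}$. The conditional likelihood ratios of $W$ and $X_0$ are at most $3$ and $9$. The $\chi^2$ divergence is therefore bounded by an absolute constant. ∎

### A.6 Proof of Theorem 4.2

We combine Lemma A.4 with the orthogonality argument of Blum et al. (1994). Exact (C1) implies $|b(Y)|\le\tanh B$. Take $\sigma=\tanh2B$, and put $s=\tanh B/\sigma=(1+\tanh^2B)/2$. Then $|\phi|\le\vartheta:=(s+\sigma)/(1+s\sigma)$, and
$$\frac{1+\vartheta}{1-\vartheta}=\frac{1+s}{1-s}\,e^{4B}\le4e^{6B}.$$

For each set $T$ of $r$ appended features, let $\chi_T$ be their product. Define
$$dP_T=\{1+\chi_T\,\phi(Y,E)\}\,dQ.$$
This is a probability law with the same distribution of $(Y,E)$ as $Q$. Under $P_T$, the sign $\chi_T$ has conditional mean $\phi(Y,E)$. Given $\chi_T$, the vector $X_T$ is independent of $(Y,E)$. By Lemma A.4, $T$ satisfies (C1) exactly with $g_e=2Be\chi_T$.

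The law $Q$ satisfies (C2) with constant $\kappa$, by conditioning on the appended signs and applying the law of total variance. The density of $P_T$ lies in $[1-\vartheta,1+\vartheta]$, so $P_T$ satisfies (C2) with constant $4e^{6B}\kappa$. Under $P_T$, the procedure therefore selects an original feature with probability at most $\alpha$.

For a query $f$, we have $\mathbb E_{P_T}f-\mathbb E_Qf=\mathbb E_Q[f\phi\chi_T]$. The functions $\chi_T$ are orthonormal under $Q$, and $|f\phi|\le1$. By Bessel's inequality, this difference exceeds $\tau$ in modulus for at most $\tau^{-2}$ sets $T$.

Under $P_T$, let the oracle return $\mathbb E_Qf$ whenever that answer is admissible, and $\mathbb E_{P_T}f$ otherwise. Fix the internal randomness of the procedure. Its run under $P_T$ coincides with its run under exact answers from $Q$, except for at most $q\tau^{-2}$ of the $\binom{d'}r$ sets $T$. Averaging over $T$ and over the internal randomness proves the theorem. ∎
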